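# Exact Structural Learning of Multi-View Data by Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SLIDE model represents multi-view data through orthogonal components, each shared by some subset of the views. Learning how many components belong to each subset is a nonconvex search over combinatorially many models, which in practice is replaced by a heuristic solution path. We show that a single semidefinite program solves the exhaustive penalized least squares search exactly and returns the true structure. Under Gaussian noise, two conditions suffice: each component carries information of order the sample size across its views, and each view carries information of order the logarithm of the number of views. The constants depend only on the rank and condition number. For high-dimensional views we give matching lower bounds. Thus the rank of a view can be recovered far below the strength at which that view alone is distinguishable from noise. We also answer a question of Gaynanova and Li about their solution path. It contains the true structure when the loadings are nearly orthogonal and the signal is strong, but it can miss the structure of an identifiable signal even without noise.

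## 1 Introduction

Multi-view data consist of several sets of measurements on the same subjects. A basic question is which sources of variation are common to all views, which belong to a single view, and which are shared by only some of them. JIVE (Lock et al., 2013) models the first two kinds. The SLIDE model of Gaynanova and Li (2019) includes all three by attaching a subset of views to each of several orthogonal scores.

With $d$ views and at most $n$ components there are $\binom{n+2^d-1}{2^d-1}$ SLIDE structures, and fitting any one of them is a nonconvex problem. Gaynanova and Li therefore search only among the supports along the solution path of a group-penalized factorization. They leave open which assumptions on the signal put the true structure on this path. They also argue, without a formal result, that choosing all ranks jointly should be better than first choosing the rank of each view.

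Later methods for partially-shared structure use nuclear norm penalties (Lock et al., 2022; Yi et al., 2023) or compare separately estimated subspaces (Prothero et al., 2022). Recent theory mainly concerns one subspace shared by all views (Sergazinov et al., 2024; Yang and Ma, 2025; Agterberg, 2026; Song et al., 2026). Baharav et al. (2025) find exact thresholds for estimating shared directions by weighted singular value decompositions. We are not aware of a result that gives the signal strength needed to learn the whole structure, or that solves the search over structures exactly.

Our first contribution is to show that the search is convex when the signal is identifiable and strong enough to be learned. A semidefinite program has the same solution as the exhaustive search, and this solution has the true structure (Theorem 1). The required signal strength is minimax optimal for bounded rank and condition number (Theorem 2 and Corollary 1). For example, suppose that each view has $p\ge n$ variables and each component is shared by at least $k\le d/2$ views. The threshold for the squared singular values of a view is then
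$$\sqrt{np/k}+\sqrt{p\log d}+\log d,$$
whereas choosing each rank from its own view requires order $\sqrt{np}$. A second exactness result allows arbitrary noise and growing rank (Theorem 3).

Our second contribution is an answer to the question about the path (Theorem 4). We give conditions under which all of its global minimizers have the true structure. We then show that identifiability alone is not enough, and that the path does not attain the threshold above.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The relation $A\succeq B$ means that $A-B$ is positive semidefinite. We let $[d]=\{1,\dots,d\}$ and call its subsets *patterns*. The symmetric difference of two patterns is $b\triangle c$. The $j$th columns of $U$ and $V_i$ are $u_j$ and $v_{ij}$.

### 1.2 Paper Organization

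Section 2 introduces the model and the convex program. Section 3 states the recovery guarantees and lower bounds. Section 4 treats the solution path, and Section 5 discusses limitations. All proofs are in Appendix A.

## 2 Model and Proposed Estimator

We observe $d$ matched datasets
$$X_i=Z_i+E_i\in\mathbb R^{n\times p_i},\qquad Z_i=U^*V_i^{*\top},\qquad U^{*\top}U^*=I_r. \tag{1}$$
The pattern of component $j$ is $b_j=\{i:v^*_{ij}\neq0\}$, which we assume is nonempty. Let $r_b$ be the number of components with pattern $b$, and put $r_\emptyset=n-r$. The numbers $(r_b)$ form the *structure*. Let $\mathcal F$ be the set of nonempty patterns with $r_b>0$.

We call the signal *identifiable* if the nonzero columns of each $V_i^*$ are linearly independent. This is the uniqueness condition of Gaynanova and Li (2019, Theorem 1). Let $U_b^*$ collect the scores with pattern $b$, and set $H_b=U_b^*U_b^{*\top}$ and $H_\emptyset=I-U^*U^{*\top}$. For an identifiable signal, the projection onto $\mathrm{col}(Z_i)$ is $P_i=\sum_{b\ni i}H_b$.

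### 2.1 Exhaustive Search and Its Relaxation

Fix weights $w_i>0$ and penalties $\lambda_i>0$ and $\mu\ge0$. Exhaustive search minimizes
$$\sum_{i=1}^d\Big[w_i\|X_i-UV_i^\top\|_F^2+\lambda_i\,\#\{j:v_{ij}\ne0\}\Big]+\mu\,\#\{j:v_{ij}\neq0\text{ for some }i\} \tag{2}$$
over all loadings and all $U$ with orthonormal columns. This amounts to fitting every structure by least squares and comparing the penalized fits.

Once each score has been assigned a pattern, its best loading in a view $i$ of that pattern is $X_i^\top u_j$. Let $Q_b$ project onto the scores with pattern $b$, and let $Q_\emptyset$ project onto what remains of $\mathbb R^n$. Minimizing (2) is then equivalent to maximizing $\sum_b\mathrm{tr}(M_bQ_b)$ over orthogonal projections that sum to $I$, where
$$M_\emptyset=0,\qquad M_b=\sum_{i\in b}(w_iX_iX_i^\top-\lambda_iI)-\mu I\quad(b\neq\emptyset). \tag{3}$$
We propose to drop the requirement that the $Q_b$ be projections:
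$$\text{maximize}\quad\sum_{b\subseteq[d]}\mathrm{tr}(M_bQ_b)\qquad\text{subject to}\quad Q_b\succeq0,\quad\sum_bQ_b=I. \tag{4}$$
No ranks are supplied to (4).

**Definition 1.** *Program (4) is* exact *if it has a unique solution, and this solution consists of orthogonal projections with $\mathrm{rank}(Q_b)=r_b$ for every $b$.*

When (4) is exact, $\widehat Z_i=\sum_{b\ni i}Q_bX_i$ is the unique fit minimizing (2). In particular, it is the globally optimal weighted least squares fit with the true structure.

The dual of (4) minimizes $\mathrm{tr}\,\Lambda$ subject to $\Lambda\succeq M_b$ for all $b$. Both programs are strictly feasible. Hence both have solutions, and a feasible pair is optimal if and only if $(\Lambda-M_b)Q_b=0$ for all $b$.

**Lemma 1.** *If a dual solution satisfies $\dim\ker(\Lambda-M_b)\le r_b$ for all $b$, then (4) is exact.*

### 2.2 Connections to Other Work

Program (4) has the form of minimum-error discrimination of quantum states (Holevo, 1973; Yuen et al., 1975). Lemma 1 is the dimension count used to show that certain optimal measurements are projective (Eldar, 2003).

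The closest statistical work is Gilman et al. (2022), who relax sums of heterogeneous quadratic forms with a prescribed number of rank-one blocks. They prove tightness in an unquantified neighborhood of jointly diagonalizable instances. Here the ranks are unknown, the $M_b$ need not commute even without noise, and we need tightness down to the statistical threshold.

Our weights are a version of those in optimally weighted PCA (Hong et al., 2023; Baharav et al., 2025). Leave-one-out arguments for semidefinite programs appear in Zhong and Boumal (2018).

## 3 Exact Recovery of the Structure

### 3.1 Gaussian Noise

Suppose that, for some $\theta_i>0$ and $\kappa\ge1$,
$$\theta_iP_i\preceq Z_iZ_i^\top\preceq\kappa\theta_iP_i,\qquad i\in[d]. \tag{5}$$
The levels $\theta_i$ may differ arbitrarily between views. Define
$$w_i=\frac{\theta_i}{n+p_i+\theta_i},\qquad s_i=w_i\theta_i,\qquad s(b)=\sum_{i\in b}s_i. \tag{6}$$
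We think of $s_i$ as the information that view $i$ carries about each of its components.

**Theorem 1.** *For all $r\geq1$ and $\kappa\ge1$ there is a constant $K_0(r,\kappa)$ with the following property. Let the signal be identifiable, have rank at most $r$ and satisfy (5). Let the noise entries be independent $N(0,1)$. Take $\delta\in(0,1/2]$, $L\ge\log(2d/\delta)$ and $K\ge K_0$, and suppose that*

1. *$s(b)\ge Kn$ for every $b\in\mathcal F$;*
2. *$s_i\ge KL$ for every view $i$.*

*Then, with the weights (6), $\lambda_i=w_ip_i+s_i/2$ and $\mu=K(n+L)/8$, program (4) is exact with probability at least $1-\delta$.*

**Remark 1.** The constant $K_0$ does not depend on $n$, $d$, the $p_i$ or the $\theta_i$. No eigengap or incoherence of the loadings is assumed. The $\theta_i$ need only be known up to a constant factor, which can be absorbed into $\kappa$. When all views have the same size and level, a geometric grid for the single parameter $\theta$ therefore gives a path of convex programs that contains the true structure, after adjusting the constant.

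### 3.2 Lower Bounds

Let $\mathcal Z(b)$ be the set of rank-one signals with pattern $b$ and $\|v^*_{i1}\|^2=\theta_i$ for $i\in b$. We call two sets of signals *indistinguishable* if no test between them has both worst-case error probabilities below $1/3$.

**Theorem 2.** *Let the noise entries be independent $N(0,1)$, let $p_i\ge n$ for all $i$, and let $b\neq\emptyset$.*

1. *If $s(b)\le n/6$, then $\{0\}$ and $\mathcal Z(b)$ are indistinguishable.*
2. *Let $J$ be a nonempty set of views disjoint from $b$, with $s_i\le\frac13\log(|J|/3)$ for $i\in J$. Then $\mathcal Z(b)$ and $\bigcup_{i\in J}\mathcal Z(b\cup\{i\})$ are indistinguishable.*

**Corollary 1.** *Let $p_i=p\ge n$, $\theta_i=\theta$ and $1\le k\le d/2$. Consider all identifiable signals of rank at most $r$ that satisfy (5) and whose components are each shared by at least $k$ views. Put*
$$\theta_*=\sqrt{np/k}+\sqrt{p\log d}+\log d.$$
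*If $\theta\ge C(r,\kappa)\theta_*$, then (4), tuned as in Theorem 1, is exact with probability at least $3/4$ for every such signal. If $\theta\le c\theta_*$ for an absolute constant $c>0$, then every estimator of the structure errs with probability at least $1/3$ for some such signal.*

**Remark 2.** Part 1 of Theorem 2 with $b=\{i\}$ shows that determining $\mathrm{rank}(Z_i)$ from $X_i$ alone requires $\theta_i$ of order $\sqrt{np_i}$. If the components of view $i$ also appear in strong views, Theorem 1 requires only order $\sqrt{p_iL}+L$. For fixed $d$ and $\delta$, joint rank selection thus gains a factor of order $\sqrt n$.

### 3.3 Arbitrary Noise and Many Views

The next result has explicit constants and allows the rank to grow.

**Theorem 3.** *Let the signal be identifiable, have rank $r\ge1$ and satisfy (5) with $\theta_i=\theta$. Suppose that, for some numbers $m_i\ge0$,*
$$\|X_iX_i^\top-Z_iZ_i^\top-m_iI\|\le\frac{\theta}{10\kappa d\sqrt r},\qquad i\in[d].$$
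*Then (4) with $w_i=1$, $\lambda_i=m_i+\theta/2$ and $\mu=0$ is exact.*

Program (4) has $2^d$ blocks. Most of them can often be avoided by adding one view at a time.

**Proposition 1.** *Suppose that (4), applied to the first $k$ views, is exact for each $k\le d$. Then its solution for all $d$ views can be found from $d$ semidefinite programs, each with at most $2(r+1)$ blocks of size $n$.*

*The hypothesis holds under the conditions of Theorem 3. Under the conditions of Theorem 1, it holds with probability at least $1-\delta$ if $L\geq\log(2d^2/\delta)$, the views are sorted by decreasing $s_i$, and each component appears in some view with $s_i\ge Kn$.*

## 4 The Penalized Factorization Path

Let $m=\min(n,\sum_ip_i)$. For $\lambda>0$, Gaynanova and Li (2019) consider
$$\underset{U^\top U=I_m,\;V}{\text{minimize}}\quad\sum_{i=1}^d\Big[\frac12\|X_i-UV_i^\top\|_F^2+\lambda\sum_{j=1}^m\|v_{ij}\|\Big]. \tag{7}$$
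We say that the path *contains* the true structure if some global minimizer, for some $\lambda>0$, has $r_b$ components with pattern $b$ for every $b\ne\emptyset$.

Let $\rho_i=\mathrm{rank}(Z_i)$, and let $C_i$ be the matrix of cosines between the nonzero columns of $V_i^*$. Define
$$\varepsilon_i=\|E_i\|+\|C_i-I\|\max_j\|v_{ij}^*\|,\qquad\Delta=\sum_i\max(\rho_i,1)\,\varepsilon_i^2,$$
omitting the second term of $\varepsilon_i$ when $\rho_i=0$. Let $\sigma$ be the smallest nonzero value of $\|v^*_{ij}\|$.

**Theorem 4.**

1. *If the signal is identifiable and $10\sqrt\Delta\le\lambda\le\sigma/4$, then every global minimizer of (7) has the true structure.*
2. *Let $d=2$, $n\ge4$ and $p_1,p_2\ge2$. There are an identifiable signal of rank three and an absolute constant $\varepsilon>0$ such that the path does not contain the true structure whenever $\|E_1\|,\|E_2\|\le\varepsilon$. This includes $E_1=E_2=0$.*
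3. *Fix $d\ge2$, and let $p_i=p$ with $p/n\to\gamma\in(0,\infty)$. Let the noise entries be independent $N(0,1)$. Take a signal in $\mathcal Z([d])$ with $\theta_i=\theta$ and $\theta/n\to\tau<(1-d^{-1/2})^2$. With probability tending to one, the path does not contain the true structure.*

**Remark 3.** For Gaussian noise and orthogonal loadings, part 1 applies with probability at least $1-\delta$ once $\sigma^2$ exceeds a constant multiple of $\sum_i\max(\rho_i,1)\{n+p_i+\log(d/\delta)\}$. Part 3 shows that this order is necessary when $d$ and $r$ are bounded and $p$ is proportional to $n$. It also shows that the path gains nothing from additional views, whereas Theorem 1 needs only $\tau$ of order $d^{-1/2}$.

**Remark 4.** Part 2 shows that some restriction on the loadings is needed, much as the lasso needs an irrepresentable condition (Zhao and Yu, 2006). By Theorem 3, program (4) recovers the same signal under all sufficiently small noise.

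## 5 Discussion

For identifiable signals of bounded rank and condition number, the search over SLIDE structures can be solved by convex optimization at the minimax signal strength. Success can also be checked from the data. Whenever the solution of (4) consists of projections, it is a global minimizer of (2), whatever the distribution of the data.

Our results have several limits. The proof of Theorem 1 gives a constant that grows rapidly with $r$, and its tuning uses the noise variance and rough signal levels. The lower bounds assume $p_i\ge n$. Outside Proposition 1, the size of (4) is polynomial in $n$ but exponential in $d$. Finally, Theorem 4 concerns global minimizers, and does not address bi-cross-validation or the local minima found by alternating algorithms.

## A Technical Proofs

### A.1 Proof of Lemma 1

Let $\mathcal N_b=\ker(\Lambda-M_b)$. Every primal solution has $\mathrm{col}(Q_b)\subseteq\mathcal N_b$, so the identity $x=\sum_bQ_bx$ shows that the $\mathcal N_b$ span $\mathbb R^n$. Their dimensions sum to at most $\sum_br_b=n$. Hence the sum is direct and $\dim\mathcal N_b=r_b$. It follows that $Q_b$ is the unique idempotent onto $\mathcal N_b$ along the other summands. Being symmetric, it is an orthogonal projection. $\square$

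### A.2 Proof of Theorem 1

Throughout, $x\lesssim y$ means $x\le Cy$ with $C$ depending only on $r$ and $\kappa$. We may take $r$ to be the actual rank. We will choose $\varepsilon>0$ small in terms of $(r,\kappa)$, put $\eta=\varepsilon^2$, and then choose $K_0$ large.

Define
$$A_i=w_iZ_iZ_i^\top,\qquad N_i=w_i(X_iX_i^\top-Z_iZ_i^\top-p_iI),$$
and write $A_T$ and $N_T$ for their sums over $i\in T$. Let $\Theta_i=U^{*\top}A_iU^*$, and let $S_i=U^{*\top}P_iU^*$, which is diagonal with entries $0$ and $1$. By (5),
$$s_iS_i\preceq\Theta_i\preceq\kappa s_iS_i.$$
Let $D=\sum_is_iS_i$, whose diagonal block for pattern $b$ is $s(b)I$. For $b\in\mathcal F$ we have $s(b)\ge K\max(n,L)$, so $D\succeq4\mu I$.

**Step 0: Noise bounds.** For a fixed unit vector $x$,
$$x^\top N_ix=w_i\{2\langle Z_i^\top x,g_i\rangle+\|g_i\|^2-p_i\},$$
where the $g_i=E_i^\top x$ are independent standard Gaussian vectors. Since $w_i^2(n+p_i+\theta_i)=s_i$, we have $w_i^2(p_i+\kappa\theta_i)\le\kappa s_i$ and $w_i\le\min\{1,\sqrt{s_i/n}\}$.

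Fix a set $T$ and signs $\sigma_i$. The Gaussian tail bound and the weighted chi-square bound of Laurent and Massart (2000, Lemma 1) give
$$\Big|\sum_{i\in T}\sigma_ix^\top N_ix\Big|\lesssim\sqrt{s(T)u}+u\max_{i\in T}w_i$$
with probability at least $1-6e^{-u}$. Let $\mathcal K$ be a subspace of dimension $h\le n$ that is independent of $(E_i)_{i\in T}$, with projection $P_{\mathcal K}$. Apply the bound with $u=3h+v$ on a $1/4$-net of the unit sphere of $\mathcal K$ having at most $9^h$ points. Since $h/\sqrt n\le\sqrt h$, with probability at least $1-6e^{-v}$,
$$\Big\|P_{\mathcal K}\sum_{i\in T}\sigma_iN_i\,P_{\mathcal K}\Big\|\lesssim\sqrt{s(T)(h+v)}+v. \tag{8}$$

For each view $i$, define the nested subspaces
$$\mathcal K_{i,0}=\mathrm{col}(U^*),\qquad\mathcal K_{i,\ell+1}=\mathcal K_{i,\ell}+\sum_{b\in\mathcal F}N_{b\setminus\{i\}}\mathcal K_{i,\ell}.$$
They are independent of $E_i$, and $\dim\mathcal K_{i,\ell}\le r(2r)^\ell$. For large $K_0$, the following hold together with probability at least $1-\delta$:

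- **(N1)** $\|\sum_{i\in T}\sigma_iN_i\|\le\eta\{\sqrt{\mu s(T)}+s(T)\}$ for all $T$ and all signs.
- **(N2)** $\|N_T\|\le\eta\sqrt{\mu s(T)}$ for all $T$ of the form $\{i\}$, $b$ or $b\setminus\{i\}$, with $b\in\mathcal F$.
- **(N3)** $\|P_{\mathcal K_{i,\ell}}N_iP_{\mathcal K_{i,\ell}}\|\le\eta(2r)^\ell s_i$ for all $i$ and $\ell\ge0$.

To see this, use (8) with $v=c_0|T|L$, $v=c_0L$ and $v=c_0(\ell+1)L$, respectively. There are at most $(2d)^k$ signed sets of size $k$, so the failure probabilities sum to at most $\delta$ for a suitable $c_0=c_0(r)$. Since $|T|L\le s(T)/K$ and $n+L=8\mu/K$, each bound holds with $CK^{-1/2}$ in place of $\eta$.

We work on this event from now on. If the signal is zero, (N1) gives $M_c\prec0$ for all $c\ne\emptyset$, and Lemma 1 applies with $\Lambda=0$. So assume $r\geq1$.

**Step 1: A family of restricted problems.** For $t\in[0,1]$, consider
$$f_t(U)=\sum_{b\in\mathcal F}\mathrm{tr}\{U_b^\top(A_b+tN_b)U_b\},\qquad U^\top U=I_r,$$
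where $U$ is split into column blocks as $U^*$ is. This function is invariant under rotations within each block. Let $\rho(U)$ be the minimum of $\|U-U^*\|_F$ over such rotations.

In Steps 1–4, $U$ is a maximizer of $f_t$ with $\rho(U)\le\varepsilon$, rotated to attain this minimum. Then $R=U^{*\top}U$ has symmetric diagonal blocks. We will show that $\rho(U)\le\varepsilon/2$ and that $U$ has a dual certificate.

Stationarity gives a symmetric matrix $\Gamma$ with
$$\big[(A_b+tN_b)U_b\big]_{b\in\mathcal F}=U\Gamma. \tag{9}$$
The same equation holds at $t=0$ and $U=U^*$, with $\Gamma^0=\sum_i\Theta_i\succeq D$. By (N2), the $(a,b)$ block of $\Gamma-\Gamma^0$ has norm $\lesssim\varepsilon s(b)$. By symmetry, its norm is also $\lesssim\varepsilon s(a)$. Therefore $\|D^{-1/2}(\Gamma-\Gamma^0)D^{-1/2}\|\lesssim\varepsilon$, and for small $\varepsilon$,
$$\Gamma\succeq\tfrac78D,\qquad\|D^{1/2}\Gamma^{-1}\|\le\mu^{-1/2},\qquad\|\Gamma^{-1}\|\le\mu^{-1}. \tag{10}$$

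**Step 2: Leaving out one view.** We claim that
$$\|H_\emptyset U\|_F\lesssim\eta,\qquad\|U^\top N_iU\|\lesssim\eta s_i\quad\text{for every }i. \tag{11}$$
The second bound does not follow from (N2), because $\|N_i\|$ can be much larger than $s_i$ for a weak view.

Define linear maps on $\mathbb R^{n\times r}$ by
$$\mathcal L(Y)=tH_\emptyset[N_bY_b]_b\,\Gamma^{-1},\qquad\mathcal L_i(Y)=tH_\emptyset[N_{b\setminus\{i\}}Y_b]_b\,\Gamma^{-1}.$$
Since $H_\emptyset A_b=0$, equation (9) gives $U=U^*R+\mathcal L(U)$. By (N2),
$$\|[N_bY_b]_bD^{-1/2}\|_F\le\eta\sqrt\mu\,\|Y\|_F,$$
and likewise with view $i$ removed. Together with (10), this bounds the operator norms for the Frobenius norm:
$$\|\mathcal L\|\le\eta,\qquad\|\mathcal L_i\|\le\eta,\qquad\|\mathcal L-\mathcal L_i\|\le\|N_i\|\,\|\Gamma^{-1}\|\le\eta\sqrt{s_i/\mu}.$$
The first part of (11) follows.

Now put $Y=(I-\mathcal L_i)^{-1}(U^*R)$. Then $U-Y=(I-\mathcal L_i)^{-1}(\mathcal L-\mathcal L_i)U$, so $\|U-Y\|_F\lesssim\eta\sqrt{s_i/\mu}$. By (N2),
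$$\|U^\top N_iU-Y^\top N_iY\|\lesssim\eta^2s_i.$$
Expand $Y=\sum_{\ell\ge0}\mathcal L_i^\ell(U^*R)$. The $\ell$th term has norm at most $\sqrt r\,\eta^\ell$. Its columns lie in $\mathcal K_{i,\ell}$, whatever the values of $R$, $\Gamma$ and $t$. The dependence of $R$ and $\Gamma$ on $E_i$ is therefore harmless, and for $\eta\le1/(4r)$, (N3) gives
$$\|Y^\top N_iY\|\le\eta rs_i\sum_{\ell,\ell'\ge0}(2r\eta)^{\ell+\ell'}\lesssim\eta s_i.$$
This proves (11).

**Step 3: Improving the distance.** We have $R+R^\top-2I=-(U-U^*)^\top(U-U^*)$. Thus $R=I+\Omega+O(\varepsilon^2)$, where $\Omega=(R-R^\top)/2$ has zero diagonal blocks and $\|\Omega\|\le\varepsilon$. By (11),
$$\widehat\Theta_i:=U^\top(A_i+tN_i)U=\Theta_i+\Theta_i\Omega-\Omega\Theta_i+F_i,\qquad\|F_i\|\lesssim\varepsilon^2s_i. \tag{12}$$
The matrix $\Gamma=\sum_i\widehat\Theta_iS_i$ is symmetric, and $\Theta_iS_i=S_i\Theta_i=\Theta_i$. Substituting (12) therefore gives
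$$\mathcal T(\Omega):=\sum_i\{\Theta_i\Omega(I-S_i)+(I-S_i)\Omega\Theta_i\}=\sum_i(F_iS_i-S_iF_i). \tag{13}$$

Use the coordinates $\Omega_{jk}$ with $j<k$ and $b_j\ne b_k$. If there are none, then $\Omega=0$. Otherwise let $\mathcal D$ be the diagonal matrix with entries $s(b_j\triangle b_k)$ in these coordinates. The map $\mathcal T$ is self-adjoint, and
$$\langle\Omega,\mathcal T\Omega\rangle=2\sum_i\|\Theta_i^{1/2}\Omega(I-S_i)\|_F^2\ge\sum_{j,k}s(b_j\triangle b_k)\,\Omega_{jk}^2.$$
Hence $\mathcal T\succeq\mathcal D$ and $\det(\mathcal D^{-1}\mathcal T)\ge1$.

Only views in $b_j\triangle b_k$ contribute to entry $(j,k)$ of either side of (13). Consequently the entries of $\mathcal D^{-1}\mathcal T$ are bounded by $\kappa$, and $\|\mathcal D^{-1}\mathcal T\Omega\|\lesssim\varepsilon^2$. There are at most $r^2$ coordinates, so Cramer's rule gives $\|\Omega\|_F\lesssim\varepsilon^2$. Since $\rho(U)^2=\|R-I\|_F^2+\|H_\emptyset U\|_F^2$, we obtain $\rho(U)\lesssim\varepsilon^2$. For small $\varepsilon$, this implies $\rho(U)\le\varepsilon/2$.

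**Step 4: The dual certificate.** For $c\neq\emptyset$, put
$$M_c=A_c+tN_c-\{s(c)/2+\mu\}I,$$
which agrees with (3) at $t=1$. Define
$$\Lambda=U(\Gamma-D/2-\mu I)U^\top.$$
By (9), $\Lambda U_b=M_bU_b$ for $b\in\mathcal F$. By (10), $\Lambda\succeq UDU^\top/8$. Thus $\Lambda-M_\emptyset$ is positive semidefinite with kernel $\mathrm{col}(U)^\perp$.

Fix any $c\ne\emptyset$ and write $x=Uy+z$ with $U^\top z=0$. Set
$$q_1=\sum_{b\in\mathcal F}s(b\triangle c)\|y_b\|^2,\qquad q_2=\{s(c)+\mu\}\|z\|^2.$$
We bound the three parts of $x^\top(\Lambda-M_c)x$.

First,
$$U^\top(\Lambda-M_c)U=\sum_i(\widehat\Theta_i-s_iI/2)(S_i-1_{\{i\in c\}}I).$$
If each $\widehat\Theta_i$ is replaced by $\Theta_i$, the right side is symmetric and its quadratic form at $y$ is at least $q_1/2$. By (12), the replacement changes block $(a,b)$ by $\lesssim\varepsilon s(b\triangle c)$. Both matrices are symmetric, so the change is also $\lesssim\varepsilon s(a\triangle c)$, and hence $\lesssim\varepsilon\sqrt{s(a\triangle c)s(b\triangle c)}$. For small $\varepsilon$,
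$$y^\top U^\top(\Lambda-M_c)Uy\ge q_1/4.$$

Second, $\|U^{*\top}z\|=\|(U^*-U)^\top z\|\le\varepsilon\|z\|$. Therefore $z^\top A_cz\le\kappa\varepsilon^2s(c)\|z\|^2$, and (N1) gives
$$z^\top(\Lambda-M_c)z=-z^\top M_cz\ge q_2/4.$$

Third, $z^\top M_bU_b=z^\top\Lambda U_b=0$, so the cross term has two expressions:
$$z^\top(\Lambda-M_c)U_b=-z^\top M_cU_b=z^\top(M_b-M_c)U_b.$$
Each has the form $z^\top\sum_{i\in T}\sigma_i(A_i+tN_i)U_b$, with $T=c$ in the first and $T=b\triangle c$ in the second. Choose the one with smaller $s(T)$. By (N1) and $\|A_iz\|\le\kappa\varepsilon s_i\|z\|$, its norm is
$$\lesssim\varepsilon\{\sqrt{\mu s(T)}+s(T)\}\|z\|\lesssim\varepsilon\sqrt{s(b\triangle c)\,q_2}.$$
Summing over $b$ gives $|z^\top(\Lambda-M_c)Uy|\lesssim\varepsilon\sqrt{q_1q_2}$.

For small $\varepsilon$, the three bounds yield $x^\top(\Lambda-M_c)x\ge(q_1+q_2)/8$. So $\Lambda-M_c$ is positive semidefinite. Its kernel is $\mathrm{col}(U_c)$ if $c\in\mathcal F$, and is zero otherwise.

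Thus $\Lambda$ is dual optimal. By Lemma 1, the program with these $M_c$ is exact, and its solution has $Q_b=U_bU_b^\top$. Every other maximizer of $f_t$ gives a feasible point with the same value, so it differs from $U$ only by rotations within blocks.

**Step 5: Continuation.** Let $\mathcal G$ be the set of $t\in[0,1]$ for which some maximizer of $f_t$ has $\rho\le\varepsilon/2$. It contains $0$, because $f_0(U)\le\sum_i\mathrm{tr}A_i=f_0(U^*)$. It is closed by compactness.

If $t\in\mathcal G$, Step 4 shows that all maximizers of $f_t$ have $\rho\le\varepsilon/2$. By compactness, all maximizers of $f_{t'}$ have $\rho\le\varepsilon$ when $t'$ is close to $t$. Step 3 then gives $t'\in\mathcal G$, so $\mathcal G$ is also open. Hence $1\in\mathcal G$, and Step 4 at $t=1$ proves the theorem. $\square$

### A.3 Proofs of Theorem 2 and Corollary 1

We use the standard second moment method. A chi-square divergence below $4/9$ implies a total variation distance below $1/3$, and hence indistinguishability.

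Let $\xi$ be a coordinate of a uniform unit vector in $\mathbb R^h$. Comparing moments with those of $N(0,1/h)$ gives
$$\mathbb Ee^{t\xi}\le e^{t^2/(2h)},\qquad\mathbb Ee^{t\xi^2}\le(1-2t/h)^{-1/2}\quad(0\le t<h/2).$$
Since $p_i\ge n$, we have $\theta_i^2/p_i\le3s_i$ when $\theta_i\le p_i$, and $\theta_i\le3s_i$ otherwise.

**Part 1.** The hypothesis forces $\theta_i\le p_i$ for $i\in b$. Draw the score $u$ and the loadings $v_i$ independently and uniformly from their spheres. With primes denoting independent copies,
$$1+\chi^2=\mathbb E\exp\Big(\langle u,u'\rangle\sum_{i\in b}\langle v_i,v_i'\rangle\Big)\le\mathbb E\exp\Big(\tfrac32s(b)\langle u,u'\rangle^2\Big)\le\sqrt2<1+\tfrac49.$$

**Part 2.** Fix a signal in $\mathcal Z(b)$. Under the alternative, add a uniformly chosen view $i\in J$ with a uniformly oriented loading. The likelihood ratio is an average of $|J|$ independent variables with mean one. Their second moments are
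$$\mathbb Ee^{\langle v_i,v_i'\rangle}\le\exp\big[\min\{\theta_i,\theta_i^2/(2p_i)\}\big]\le e^{3s_i}\le|J|/3.$$
Hence $\chi^2\le1/3$.

**Corollary.** Here $s_i$ is of order $\min(\theta,\theta^2/p)$. Since $n/k\le\sqrt{np/k}$, the value $\theta_*$ corresponds, up to constants, to $s_i=n/k+\log d$. Theorem 1 with $\delta=1/4$ gives the upper bound.

For the lower bound, take $|b|=k$. Part 1 applies if $s_i\le n/(6k)$. If $d>36$, part 2 with $J=[d]\setminus b$ applies when $s_i\le\frac16\log d$. If $d\le36$, then $\log d$ is at most a constant times $n/k$. $\square$

### A.4 Proofs of Theorem 3 and Proposition 1

Put $\nu=\theta/(10\kappa d\sqrt r)$. Write $X_iX_i^\top-\lambda_iI=B_i=B_i^0+N_i$, where $B_i^0=Z_iZ_i^\top-\theta I/2$ and $\|N_i\|\le\nu$. Let
$$O_i=P_iN_i(I-P_i)+(I-P_i)N_iP_i,$$
so that $\|O_i\|_F\le\sqrt{2r}\,\nu$. The matrix $B_i-O_i$ commutes with $P_i$. It is at least $0.4\theta$ on the range of $P_i$ and at most $-0.4\theta$ on its kernel.

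Take a solution of (4), and put $\Pi_i=\sum_{b\ni i}Q_b$. Since $0\preceq\Pi_i\preceq I$,
$$\mathrm{tr}\{(B_i-O_i)(P_i-\Pi_i)\}\ge0.4\theta\,\mathrm{tr}(P_i-2P_i\Pi_i+\Pi_i)\ge0.4\theta\|P_i-\Pi_i\|_F^2.$$
Let $e^2=\sum_i\|P_i-\Pi_i\|_F^2$. Comparison with the feasible point $(H_b)$ gives $\sum_i\mathrm{tr}\{B_i(P_i-\Pi_i)\}\le0$. Therefore $0.4\theta e^2\le\sqrt{2rd}\,\nu e$, and
$$\sum_i\|\Pi_i-P_i\|\le\sqrt d\,e\le0.36/\kappa.$$

A dual solution satisfies $\Lambda=\sum_bM_bQ_b=\sum_iB_i\Pi_i$. Hence, for every pattern $c$,
$$\Lambda-M_c=\sum_iB_i^0(P_i-1_{\{i\in c\}}I)+\sum_iN_i(P_i-1_{\{i\in c\}}I)+\sum_iB_i(\Pi_i-P_i).$$
The first sum is at least $\frac\theta2\sum_b|b\triangle c|H_b\succeq\frac\theta2(I-H_c)$. Since $\|B_i\|\le\kappa\theta$, the other two have norms at most $0.1\theta$ and $0.36\theta$. So $\Lambda-M_c$ is positive definite on $\ker H_c$, and its kernel has dimension at most $r_c$. Lemma 1 proves Theorem 3.

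For Proposition 1, the first $k$ views form an identifiable signal with patterns $b\cap[k]$. At step $k$, keep only the blocks $c$ and $c\cup\{k\}$, where $c$ is empty or has a nonzero block at step $k-1$. These are at most $2(r+1)$ blocks, and they include the support of the unrestricted solution. The restricted program therefore has the same unique solution.

The condition of Theorem 3 is inherited by the first $k$ views; if their signal is zero, the same proof applies. In the Gaussian case, each nonempty $b\cap[k]$ contains the strongest view of $b$. Theorem 1 thus applies to each $k$ with failure probability $\delta/d$. $\square$

### A.5 Proof of Theorem 4

Every global minimizer of (7) has three properties.

- **(P1)** $v_{ij}=(1-\lambda/\|X_i^\top u_j\|)_+X_i^\top u_j$. Hence $X_i^\top u_j=v_{ij}+\lambda g_{ij}$, where $\|g_{ij}\|\le1$, and $g_{ij}=v_{ij}/\|v_{ij}\|$ if $v_{ij}\ne0$.
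- **(P2)** If fewer than $m$ scores have nonzero loadings, and $\widetilde P$ projects onto their span, then $\|(I-\widetilde P)X_i\|\le\lambda$ for all $i$.
- **(P3)** $\sum_i\langle g_{ik},v_{ij}\rangle=\sum_i\langle g_{ij},v_{ik}\rangle$ for all $j,k$.

Property (P1) is minimization over $V$. If (P2) failed, the unused scores could be chosen again so that one of them lowers the objective. Property (P3) follows from (P1) and the symmetry of $U^\top\sum_iX_iV_i$, which expresses stationarity under rotations of $U$.

**Part 1.** Write the nonzero columns of $V_i^*$ as $\widetilde V_iC_i^{1/2}D_i$, where $\widetilde V_i$ has orthonormal columns and $D_i$ is the diagonal matrix of their norms. Replace them by $\widetilde V_iD_i$ and move the difference into the noise. Since $\|C_i^{1/2}-I\|\le\|C_i-I\|$, we may now assume that $Z_i=\widetilde U_iD_i\widetilde V_i^\top$ and $\|E_i\|\le\varepsilon_i\le\lambda/10$. Here $\widetilde U_i$ collects the true scores of view $i$.

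Let $Y_i$ be obtained by soft-thresholding the singular values of $X_i$ at $\lambda$, and let $W_i=X_i-Y_i$. Then $Y_i$ minimizes $\frac12\|X_i-Y\|_F^2+\lambda\|Y\|_*$, and the minimum is $h_i=\frac12\|W_i\|_F^2+\langle W_i,Y_i\rangle$. The $i$th summand of (7) exceeds $h_i$ by
$$G_i=\tfrac12\|UV_i^\top-Y_i\|_F^2+\sum_j(\lambda\|v_{ij}\|-u_j^\top W_iv_{ij}). \tag{14}$$
Every term is nonnegative because $\|W_i\|\le\lambda$.

We first bound $G_i$ at the true scores with fit $Y_i^0=\widetilde U_i(D_i-\lambda I)\widetilde V_i^\top$. The matrix
$$W_i^0=\lambda\widetilde U_i\widetilde V_i^\top+(I-P_i)E_i(I-\widetilde V_i\widetilde V_i^\top)$$
has spectral norm at most $\lambda$, so $h_i\ge\langle W_i^0,X_i\rangle-\frac12\|W_i^0\|_F^2$. The penalty at this fit equals $\langle W_i^0,Y_i^0\rangle$. Therefore
$$G_i\le\tfrac12\|X_i-Y_i^0-W_i^0\|_F^2\le\rho_i\varepsilon_i^2.$$
It follows that every global minimizer has $\sum_iG_i\le\Delta\le\lambda^2/100$.

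Fix such a minimizer and a view $i$. The matrix $X_i$ has $\rho_i$ singular values of at least $3.9\lambda$, and the rest are at most $\lambda/10$. Let $\widehat P_i$ project onto its leading $\rho_i$ left singular vectors. Let $\Pi_i$ project onto the scores with $v_{ij}\ne0$. For such a score, put $\beta_j=\|(I-\widehat P_i)u_j\|^2$. Then
$$\|W_i^\top u_j\|\le\lambda\sqrt{1-0.99\beta_j}\le\lambda(1-0.495\beta_j).$$
By (P1) and (14),
$$\lambda=\|X_i^\top u_j-v_{ij}\|\le\|W_i^\top u_j\|+\sqrt{2G_i}.$$
Hence $\beta_j<0.3$ and $\|v_{ij}\|\ge3.9\sqrt{0.7}\,\lambda-\lambda>2.2\lambda$. The two parts of (14) now give
$$G_i\ge\lambda^2\sum_j\beta_j=\lambda^2\|(I-\widehat P_i)\Pi_i\|_F^2,\qquad2G_i\ge(2.9\lambda)^2\|(I-\Pi_i)\widehat P_i\|_F^2.$$
Thus $\|\Pi_i-\widehat P_i\|_F^2\le2G_i/\lambda^2$. Also $(I-P_i)X_i=(I-P_i)E_i$, which gives $\|\widehat P_i-P_i\|_F^2\le2\rho_i\varepsilon_i^2/(3.9\lambda)^2$.

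Let $Q_a$ be the projections for the fitted patterns, as in Section 2.1. Combining the bounds,
$$\sum_{a,b}|a\triangle b|\,\mathrm{tr}(Q_aH_b)=\sum_i\|\Pi_i-P_i\|_F^2\le6\Delta/\lambda^2<1.$$
The integer $\mathrm{rank}(Q_b)-r_b=\sum_{a\ne b}\{\mathrm{tr}(Q_bH_a)-\mathrm{tr}(Q_aH_b)\}$ therefore has absolute value below one, so it is zero.

**Part 2.** Take orthonormal $e_0,e_1,e_2\in\mathbb R^n$ and orthonormal $y,y'\in\mathbb R^{p_2}$. Take $a,a'\in\mathbb R^{p_1}$ with lengths $6$ and $3$ and angle $\pi/3$. Set
$$Z_1=e_0a^\top+e_1a'^\top,\qquad Z_2=e_0y^\top+\varepsilon e_2y'^\top.$$
This signal is identifiable, with patterns $\{1,2\}$, $\{1\}$ and $\{2\}$. Both nonzero singular values of $Z_1$ exceed $2$.

Suppose that a global minimizer has this structure, with corresponding scores $u_0,u_1,u_2$. By (P1),
$$2|e_0^\top u_2|-\varepsilon\le\|X_1^\top u_2\|\le\lambda<\|X_2^\top u_2\|\le|e_0^\top u_2|+2\varepsilon.$$
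Hence $\lambda<5\varepsilon$. Then (P1) shows that $e_0^\top u_2$, $e_1^\top u_2$ and $e_0^\top u_1$ are $O(\varepsilon)$, with absolute constants. By (P2), $e_0$ and $e_1$ are within $O(\varepsilon)$ of the span of the three scores. After changing signs, $u_0=e_0+O(\varepsilon)$ and $u_1=e_1+O(\varepsilon)$.

It follows that $v_{10}$, $v_{11}$ and $v_{20}$ are within $O(\varepsilon)$ of $a$, $a'$ and $y$, while $v_{21}=0$. Property (P3) for the pair $(0,1)$ becomes
$$3+\langle g_{21},v_{20}\rangle=\tfrac32+O(\varepsilon).$$
Since $|\langle g_{21},v_{20}\rangle|\le1+O(\varepsilon)$, this is impossible for small $\varepsilon$.

**Part 3.** For an $N\times M$ standard Gaussian matrix with $N/M$ tending to a positive limit, any fixed number of leading singular values are $(1+o_P(1))(\sqrt N+\sqrt M)$ (Bai and Silverstein, 2010).

Suppose that a minimizer has the true structure. By (P2) and interlacing, $\lambda$ is at least the second singular value of $X_1$, and hence at least the third singular value of $E_1$. So
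$$\lambda\ge\sqrt n+\sqrt p-o_P(\sqrt n).$$
All $d$ loadings of the single active score are nonzero, so (P1) gives
$$\sqrt d\,\lambda<\|[X_1\ \cdots\ X_d]\|\le\sqrt{d\theta}+\sqrt n+\sqrt{dp}+o_P(\sqrt n).$$
Together these imply $\sqrt{\theta/n}\ge1-d^{-1/2}-o_P(1)$, where the error term does not depend on $\lambda$. This event has probability tending to zero. $\square$

## References

- Agterberg, J. (2026). Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.
- Baharav, T. Z., Nicol, P. B., Irizarry, R. A. and Ma, R. (2025). Stacked SVD or SVD stacked? A random matrix theory perspective on data integration. arXiv:2507.22170.
- Bai, Z. and Silverstein, J. W. (2010). *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed. Springer.
- Eldar, Y. C. (2003). Von Neumann measurement is optimal for detecting linearly independent mixed quantum states. *Physical Review A* 68, 052303.
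- Gaynanova, I. and Li, G. (2019). Structural learning and integrative decomposition of multi-view data. *Biometrics* 75, 1121–1132. We refer to the version at arXiv:1707.06573.
- Gilman, K., Burer, S. and Balzano, L. (2022). A semidefinite relaxation for sums of heterogeneous quadratic forms on the Stiefel manifold. arXiv:2205.13653.
- Holevo, A. S. (1973). Statistical decision theory for quantum systems. *Journal of Multivariate Analysis* 3, 337–394.
- Hong, D., Yang, F., Fessler, J. A. and Balzano, L. (2023). Optimally weighted PCA for high-dimensional heteroscedastic data. *SIAM Journal on Mathematics of Data Science* 5, 222–250.
- Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28, 1302–1338.
- Lock, E. F., Hoadley, K. A., Marron, J. S. and Nobel, A. B. (2013). Joint and individual variation explained (JIVE) for integrated analysis of multiple data types. *Annals of Applied Statistics* 7, 523–542.
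- Lock, E. F., Park, J. Y. and Hoadley, K. A. (2022). Bidimensional linked matrix factorization for pan-omics pan-cancer analysis. *Annals of Applied Statistics* 16, 193–215.
- Prothero, J. et al. (2022). Data integration via analysis of subspaces (DIVAS). arXiv:2212.00703.
- Sergazinov, R., Taeb, A. and Gaynanova, I. (2024). A spectral method for multi-view subspace learning using the product of projections. arXiv:2410.19125.
- Song, X., Yang, Y. and Ma, C. (2026). Bias-corrected subspace intersection: minimax-optimal shared subspace estimation in multi-view data. arXiv:2609.05617.
- Yang, Y. and Ma, C. (2025). Estimating shared subspace with AJIVE: the power and limitation of multiple data matrices. arXiv:2501.09336.
- Yi, S., Wong, R. K. W. and Gaynanova, I. (2023). Hierarchical nuclear norm penalization for multi-view data integration. *Biometrics* 79. arXiv:2206.12891.
- Yuen, H., Kennedy, R. and Lax, M. (1975). Optimum testing of multiple hypotheses in quantum detection theory. *IEEE Transactions on Information Theory* 21, 125–134.
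- Zhao, P. and Yu, B. (2006). On model selection consistency of lasso. *Journal of Machine Learning Research* 7, 2541–2563.
- Zhong, Y. and Boumal, N. (2018). Near-optimal bounds for phase synchronization. *SIAM Journal on Optimization* 28, 989–1016.
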